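# Time-Invariant Distillation Is Worst-Case Optimal: Extracting State-Space Models From Arbitrary Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A long convolution layer can be run in constant memory by replacing each filter with a small linear time-invariant state-space model. A general recurrence has much more freedom: it can vary in time, mix channels, act nonlinearly, and be fitted to the data. We show that this freedom is essentially useless for approximating a convolution in worst-case energy error. If a differentiable recurrence with $m$ states has error $\varepsilon$, then distilling each filter separately achieves error $(1+\eta)\varepsilon$ with $O(m/\eta)$ states in total, whatever the length and width of the layer. Up to a polylogarithmic factor in the order, the same holds against arbitrary machines with $m$ bits of state, even if a different machine is designed for each input distribution. The energy norm is the only $\ell_p$ norm with this property. For every $p\neq2$, time-varying linear recurrences beat time-invariant ones by unbounded factors in both size and error, on almost every sign filter.

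## 1 Introduction

Massaroli et al. [1] formulate *distillation* as the search for a small recurrence that imitates a convolution layer on as many inputs as possible. Their method makes three commitments. The recurrence is a linear time-invariant state-space model (SSM), each filter is treated separately, and the objective uses no data. Selective models such as Mamba [2], trained on the outputs of the layer, would make none of them. How much state do these commitments waste?

The usual certificate is the Hankel spectrum: a recurrence with $m$ states has error at least $\sigma_{m+1}$. This bound inspects one instant of time, and it cannot answer the question. Section 3.3 gives filters of length $L$ whose entire Hankel spectrum lies below the target error, although every recurrence needs about $\sqrt L$ states.

**Extracting time-invariant models.** We compare distillation with its competitors directly, by converting any good recurrence into SSMs. There are three obstacles.

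- **Time variation.** Averaging a recurrence over time shifts makes it time-invariant but destroys its low order. We show that a nuclear norm survives the averaging, and recover the order from it.
- **Nonlinearity.** A finite-state machine has no useful derivative. We linearize it by convex duality, using a Gaussian input with a small probe at every time scale.
- **Data dependence.** The same argument produces one hard input distribution, so the competitor may know the distribution in advance.

**Where time variation wins.** The data-free objective of [1] is motivated by Young's inequality, which holds in every $\ell_p$ norm. Optimality does not. Using techniques from matrix rigidity, we construct time-varying recurrences of sublinear size that no SSM of comparable order can match when $p\ne2$.

All proofs are in Appendix B. The published results they use are stated in Section 2 and Appendix A.

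## 2 Preliminaries and Related Work

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letters $c,C$ denote positive absolute constants. Throughout, $\varepsilon>0$ and $0<\eta\le1$.

**Convolutions.** A *layer* has $D$ channels with real filters $h^1,\dots,h^D$, each supported on lags $0,\dots,L-1$. On inputs $u_1,\dots,u_N\in\mathbb R^D$ it acts by an $ND\times ND$ matrix $\mathsf T$. A filter $h$ has transfer function and Hankel matrix
$$H(z)=\sum_{t\ge0}h_tz^t,\qquad \mathsf S(h)=(h_{i+j+1})_{i,j\ge0}.$$
Its gain on $\ell_2$ is $\|H\|_\infty=\sup_{|z|<1}|H(z)|$.

**State-space realization.** A stable SSM of order $n$, with a free passthrough term, is the same as a real rational function of degree at most $n$ with no poles in the closed unit disk. A *distillation* assigns one such SSM $\hat H^i$ to each channel. Its order is the sum of the channel orders. Its error is $\max_i\|H^i-\hat H^i\|_\infty$, which bounds the relative energy error on all inputs of all lengths. Let
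$$d(\varepsilon)=\text{the least order of a distillation with error at most }\varepsilon .$$

### 2.1 General Recurrences

A *recurrence* starts from a fixed $x_0$ and computes
$$x_t=F_t(x_{t-1},u_t),\qquad \hat y_t=G_t(x_{t-1},u_t).$$
One state serves all channels. We consider three kinds of *size* $m$.

- **Smooth:** $x_t\in\mathbb R^m$, and $F_t,G_t$ are differentiable.
- **Linear:** $x_t\in\mathbb R^m$, $x_0=0$, and $F_t,G_t$ are linear.
- **Finite-state:** $x_t$ takes at most $2^m$ values. The maps are arbitrary measurable functions and may depend on random coins independent of the input.

A matrix is *causal* if no output depends on a later input. Its *corner* at time $t$ is the block from inputs at times $\le t$ to outputs at times $>t$.

**Lemma 2.1** ([5]). *A causal matrix is the input–output map of a linear recurrence of size $m$ if and only if all its corners have rank at most $m$.*

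### 2.2 Earlier Bounds

**Model reduction.** Hankel-norm approximation is solved exactly for time-invariant systems [3] and for time-varying ones [5]. In operator norm, the classical upper bound involves the whole tail of the Hankel spectrum [4], and it does not match the lower bound $\sigma_{m+1}$. Time-varying reduced models are optimized numerically in [7]. Averaging over shifts is a standard way to show that time variation does not help in control problems with no constraint on the order [8]. We combine that idea with a rational approximation theorem of Pekarskii [9].

**Streaming.** The closest lower bound is that of Andersson and Yehudayoff [6]. They show that *exact* online convolution by a continuous recurrence needs as many states as the Hankel rank, by an argument at a single time. Li, Nguyen and Woodruff [10] linearize turnstile streaming algorithms, a different model with a similar conclusion. Trade-offs between memory and explained variance appear in the work of Braverman, Garg and Woodruff [11].

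**Rigidity.** Hadamard matrices [12], Kronecker powers [14, 15] and Toeplitz matrices [13] are sums of a low-rank matrix and a sparse one. Malykhin [16] derived $L_p$ approximations of the Walsh system from this phenomenon. Section 4 follows the strategy of Dvir and Liu [13] and the factorization method of [14, 15], and in addition controls the magnitude of the sparse part.

## 3 The Optimality of Distillation

### 3.1 Removing Time Variation

**Theorem 3.1.** *Let $N\ge2L/\eta$. Suppose a smooth recurrence of size $m$ satisfies $\|\hat y-\mathsf Tu\|\le\varepsilon\|u\|$ for all inputs of length $N$. Then*
$$d\big((1+\eta)\varepsilon\big)\le Cm/\eta .$$
*The same conclusion holds for infinite filters with bounded transfer functions, if one recurrence satisfies the hypothesis for every $N$.*

A distillation is itself a smooth recurrence, so the optimal sizes in the two classes agree up to a constant factor, after the small change in tolerance. The constant does not depend on $L$, $D$, the size of the filters, or any derivative of the competitor.

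The theorem follows from a statement about matrices. Call a matrix *$(r,R)$-compressible* if it is the sum of a matrix of rank at most $r$ and a matrix of nuclear norm at most $R$.

**Lemma 3.1.** *Let $N\ge2L/\eta$. Let $\mathsf Q$ be causal with $\|\mathsf T-\mathsf Q\|\le\varepsilon$, and suppose every corner of $\mathsf Q$ is $(r,R)$-compressible. Then*
$$d\big((1+\eta/2)\varepsilon\big)\le C\,(r+R/\varepsilon)/\eta .$$
*The SSMs can be taken with distinct poles, that is, in the modal form of [1].*

The proof first subtracts a Hankel-norm approximant, so that all corners have norm $O(\varepsilon)$. Low rank then implies small nuclear norm, which is a convex condition and survives averaging.

### 3.2 Removing Nonlinearity and Data

Theorem 3.1 uses the behavior of the competitor on small inputs. It says nothing about quantized or discontinuous machines, or about competitors trained on the input distribution. The following hypothesis allows all of these. Here $m\ge1$ is an integer.

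> **(G)** For every centered Gaussian distribution of $u\in\mathbb R^{ND}$, there is a linear or finite-state recurrence of size $m$ with $\mathbb E\|\hat y-\mathsf Tu\|^2\le\varepsilon^2\,\mathbb E\|u\|^2$.

Such a family of recurrences can be replaced by a single linear one that works on every input. This step needs no convolution structure.

**Theorem 3.2.** *Let $\mathsf T$ be any causal matrix satisfying (G), with $N\ge2$, and put $K=\lceil\log_2N\rceil$.*

1. *There is a causal $\mathsf Q$ with $\|\mathsf T-\mathsf Q\|\le(1+\eta)\varepsilon$ whose corners are $(2mK,\ 9\varepsilon mK^3/\eta^2)$-compressible.*
2. *There is a linear recurrence of size at most $CmK^4/\eta^3$ with $\|\hat y-\mathsf Tu\|\le(1+\eta)\varepsilon\|u\|$ for all $u$.*

For convolutions, Lemma 3.1 then removes the time variation.

**Theorem 3.3.** *If a layer satisfies (G) for some $N\ge2L/\eta$, then*
$$d\big((1+\eta)\varepsilon\big)\le C\,m\,\eta^{-3}\log^3(2L/\eta).$$

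Data-free distillation is therefore minimax optimal up to logarithmic factors. If it fails at a given order, there is one Gaussian input on which every machine with polylogarithmically fewer bits fails too.

### 3.3 Minimal Orders and the Hankel Spectrum

These theorems turn lower bounds for rational approximation into lower bounds for general recurrences, including bounds that the Hankel spectrum misses.

**Proposition 3.1.** *Let $n\ge2$, $H(z)=\sum_{k=1}^n z^{kn}/k$, $L=n^2+1$ and $N\ge2L$. All Hankel singular values of this filter are less than $6$. Nevertheless, for $\varepsilon<\frac14\ln n$, the hypothesis of Theorem 3.1 forces $m\ge cn$, and (G) forces $m\ge cn/\ln^3n$.*

## 4 Beyond the Energy Norm

Let $D=1$. The *$\ell_p$ error* of a linear recurrence with matrix $\mathsf Q$ is $\|\mathsf T-\mathsf Q\|_{p\to p}$. For $p=\infty$ this is the largest error at any token, over inputs bounded by one.

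**Theorem 4.1.** *Fix $\gamma>0$. Let $L$ be sufficiently large and $L\le N\le L^2$. Every filter of length $L$ has a linear recurrence of size at most $L\exp(-(\ln L)^{0.3})$ whose $\ell_p$ error is at most $L^\gamma\|H\|_\infty$ for all $p\in[1,\infty]$.*

For $p=2$ this is weaker than outputting zero. For any other $p$, a typical filter has $\ell_p$ gain polynomially larger than $\|H\|_\infty$, and the theorem gives a separation.

**Proposition 4.1.** *Fix $p\in[1,\infty]$ with $p\ne2$. Let $q=\min(p,p')$, where $1/p+1/p'=1$, and let $L\le N\le L^2$. As $L\to\infty$, all but a vanishing fraction of the filters $h\in\{\pm1\}^L$ have both of the following properties.*

1. *A linear recurrence of size at most $L\exp(-(\ln L)^{0.3})$ has $\ell_p$ error $o(L^{1/q})$.*
2. *Every SSM of order at most $cL/\ln L$ has $\ell_p$ error greater than $L^{1/q}/10$.*

Hence Theorem 3.1 fails in every $\ell_p$ norm with $p\neq2$, even if polylogarithmic losses are allowed in both order and error.

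## 5 Conclusion

For worst-case energy error, separate time-invariant distillation of each filter is within a constant factor of the best smooth recurrence. It is within a polylogarithmic factor of the best data-dependent finite-state machine. No other $\ell_p$ norm behaves this way.

We do not know whether the logarithms in Theorem 3.3 are necessary, or whether Theorem 3.1 extends to real-valued states with merely continuous updates. The results concern the existence of small models and their worst-case error. On a particular input distribution, a fitted recurrence may still be much smaller.

---

# Supplementary Material

## A Background

### A.1 Cited Results

In (A1) and (A2), rational functions may have complex coefficients and have no poles in the closed unit disk.

**(A1) Adamyan–Arov–Krein [3].** If $\mathsf S(h)$ is bounded and $n\ge0$, there is a rational filter $a$ of degree at most $n$ with $\operatorname{rank}\mathsf S(a)\le n$ and $\|\mathsf S(h-a)\|=\sigma_{n+1}(\mathsf S(h))$.

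**(A2) Pekarskii [9].** If $G'$ belongs to the Hardy space $\mathcal H_1$ and $n\ge0$, some rational function of degree at most $n$ is within $C\|G'\|_{\mathcal H_1}/(n+1)$ of $G$, uniformly on the disk. The case $n=0$ is Hardy's inequality.

**(A3) Baker–Harman [17].** For large $x$, at least $x/(\ln x)^C$ primes $\ell\le x$ have all prime factors of $\ell-1$ at most $x^{0.3}$.

**(A4) Warren's bound, as extended in [18].** If $L\ge k$, then $L$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(C\Delta L/k)^k$ sign patterns in $\{-,0,+\}^L$.

**(A5) Salem–Zygmund [19].** All but a vanishing fraction of $h\in\{\pm1\}^L$ satisfy $\|H\|_\infty\le C\sqrt{L\ln L}$.

### A.2 Compressible Matrices and Dyadic Blocks

If $X=X_1+X_2$ with $\operatorname{rank}X_1\le r$, then $\sigma_{r+j}(X)\le\sigma_j(X_2)$. An $(r,R)$-compressible matrix therefore satisfies
$$\sigma_{r+j}(X)\le R/j,\qquad \|X\|_*\le r\|X\|+R. \tag{1}$$

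Halve the interval $\{1,\dots,N\}$ recursively, which takes $K=\lceil\log_2N\rceil$ levels. Each split $\alpha=(I,J)$ has an earlier half $I$ and a later half $J$. Let $X_\alpha$ be the block of a matrix $X$ from inputs in $I$ to outputs in $J$. We use three properties.

- These blocks partition the strictly causal part of $X$.
- Blocks of the same level have disjoint rows and disjoint columns. Their nuclear norms therefore sum to at most $\|X\|_*$.
- The corner at time $t$ meets at most one block per level, since $I\cup J$ must contain both $t$ and $t+1$.

## B Proofs

### B.1 Proof of Lemma 3.1

Regard $h$ as a filter with values in diagonal $D\times D$ matrices. Then $\mathsf S(h)$ is the direct sum of the channel Hankel matrices.

**Step 1: subtract the large modes.** The corner of $\mathsf T$ at time $L$ contains every nonzero entry of $\mathsf S(h)$. Put $n=r+\lfloor R/\varepsilon\rfloor$. By (1) and $\|\mathsf T-\mathsf Q\|\le\varepsilon$, we have $\sigma_{n+1}(\mathsf S(h))\le2\varepsilon$. The channels thus have at most $n$ singular values above $2\varepsilon$ in total. Applying (A1) to each channel gives a diagonal rational filter $a$ of total degree at most $n$ with
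$$\|\mathsf S(h-a)\|\le2\varepsilon .$$

**Step 2: average over shifts.** Put $P=N-L$, so that $N\le2P$. For $\tau\in\{0,\dots,P-1\}$, cover $\mathbb Z$ by the windows $\tau+jP+\{1,\dots,N\}$ with $j\in\mathbb Z$. The last $P$ positions of these windows tile $\mathbb Z$.

Given a causal $ND\times ND$ matrix $X$, define an operator $X^\tau$ on two-sided sequences as follows: apply $X$ to the input on each window, and keep the last $P$ outputs. Since $h$ has length $L$, the operator $\mathsf T^\tau$ is exactly convolution with $h$.

Let $\mathsf E=\mathsf T-\mathsf Q$. Each time lies in at most two windows, and in $N/P$ windows on average over $\tau$. Hence
$$\|\mathsf E^\tau\|\le\sqrt2\,\varepsilon,\qquad \frac1P\sum_\tau\|\mathsf E^\tau u\|^2\le\frac NP\,\varepsilon^2\|u\|^2 .$$
The average of the $\mathsf E^\tau$ is causal and commutes with the shift. It is therefore convolution with a matrix-valued filter $e$, whose gain is at most
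$$\sqrt{N/P}\;\varepsilon\le(1-\eta/2)^{-1/2}\varepsilon\le(1+0.42\eta)\varepsilon. \tag{2}$$

**Step 3: bound the nuclear norm.** Write $\operatorname{cor}$ for the corner at time $0$. The corner of a convolution is its Hankel matrix, so
$$X_\tau:=\operatorname{cor}(\mathsf Q^\tau)-\mathsf S(a)=\mathsf S(h-a)-\operatorname{cor}(\mathsf E^\tau).$$
The second expression gives $\|X_\tau\|\le4\varepsilon$.

At most two windows contribute to $\operatorname{cor}(\mathsf Q^\tau)$, and each contributes a corner of $\mathsf Q$ with some rows removed. The first expression thus shows that $X_\tau$ is $(2r+n,2R)$-compressible. By (1), $\|X_\tau\|_*\le C(r\varepsilon+R)$.

The average of the $X_\tau$ is $\mathsf S(g)$, where $g=h-a-e$. Let $g^i$ be the $i$-th diagonal entry of $g$. Neither averaging nor keeping only diagonal blocks increases the nuclear norm, so
$$\sum_i\|\mathsf S(g^i)\|_*\le C(r\varepsilon+R). \tag{3}$$

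**Step 4: recover the order.** Take a singular value decomposition $\mathsf S(g^i)=\sum_k s_k\,\phi_k\psi_k^{\top}$, and view the unit vectors $\phi_k,\psi_k$ as power series. Then
$$(G^i)'(z)=\sum_{j,l\ge0}g^i_{j+l+1}z^{j+l}=\sum_k s_k\,\phi_k(z)\psi_k(z).$$
By Cauchy–Schwarz, $\|(G^i)'\|_{\mathcal H_1}\le\|\mathsf S(g^i)\|_*$. By (A2), $g^i$ is within $0.07\eta\varepsilon$ in gain of a rational filter $b^i$ of degree at most $C\|\mathsf S(g^i)\|_*/(\eta\varepsilon)$.

The diagonal entries of $e$ obey the bound (2). Thus $a^i+b^i$ approximates $h^i$ within $(1+0.49\eta)\varepsilon$. By (3), the degrees sum to at most $C(r+R/\varepsilon)/\eta$.

Taking real parts of the impulse responses at most doubles the degrees and does not increase the error. An arbitrarily small perturbation of each state matrix makes its eigenvalues distinct. ∎

### B.2 Proof of Theorem 3.1

The hypothesis gives $\hat y=0$ at $u=0$. Let $\mathsf Q$ be the Jacobian of $u\mapsto\hat y$ at that point. Letting the input tend to zero along each ray gives $\|\mathsf T-\mathsf Q\|\le\varepsilon$. By the chain rule, $\mathsf Q$ is causal and each of its corners factors through $\mathbb R^m$. Lemma 3.1 applies with $r=m$ and $R=0$.

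For infinite filters, the Jacobians for different $N$ are consistent. They define a causal operator $\mathsf Q$ on $\ell_2$ with corners of rank at most $m$, and $\mathsf E=\mathsf T-\mathsf Q$ has norm at most $\varepsilon$. The corners of $\mathsf T$ exhaust $\mathsf S(h)$, so $\sigma_{m+1}(\mathsf S(h))\le\varepsilon$. Choose $a$ as in Step 1, with $n=m$, and let $\mathsf T_a$ be its convolution operator.

Let $X_\tau$ be the corner at time $\tau$ of $\mathsf Q-\mathsf T_a=(\mathsf T-\mathsf T_a)-\mathsf E$. It has rank at most $2m$ and norm at most $3\varepsilon$, so $\|X_\tau\|_*\le6m\varepsilon$.

Extend $\mathsf E$ by zero to $\mathbb Z$, and translate it so that time $\tau$ becomes time $0$. The averages of these translates over $\tau=1,\dots,M$ have a weak limit point as $M\to\infty$. That limit is a causal convolution $e$ of gain at most $\varepsilon$. The corresponding averages of $X_\tau$ converge entrywise to $\mathsf S(h-a-e)$. By lower semicontinuity, this matrix has nuclear norm at most $6m\varepsilon$. So (3) holds, and Step 4 finishes the proof. ∎

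### B.3 Proof of Theorem 3.2

We start with a standard bound on what a small state can remember.

**Lemma B.1.** *Let $\zeta$ be a standard Gaussian vector. Let $x$ be a function of $\zeta$ that either takes at most $2^m$ values or is affine with values in $\mathbb R^m$. Then $\mathbb E\|\mathbb E[\zeta\mid x]\|^2\le1.4m$.*

*Proof.* In the affine case, $\mathbb E[\zeta\mid x]$ is an orthogonal projection of $\zeta$ of rank at most $m$. In the finite case, let $A$ be an event of positive probability and put $\mu=\mathbb E[\zeta\mid A]$. Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbb E[e^{\langle\mu,\zeta\rangle}\mid A]\le e^{\|\mu\|^2/2}/\Pr(A).$$
So $\|\mu\|^2\le2\ln(1/\Pr A)$. Averaging over the values of $x$ gives twice its entropy, which is at most $2m\ln2$. ∎

**Step 1: each block has few large directions.** Fix $\alpha=(I,J)$. Let $V_\alpha$ be the span of the top $2m$ right singular vectors of $\mathsf T_\alpha$, or its whole domain if that has smaller dimension. Let $P_\alpha$ be the orthogonal projection onto $V_\alpha^\perp$. We claim that
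$$\|\mathsf T_\alpha P_\alpha\|\le2\varepsilon. \tag{4}$$

We may assume $\dim V_\alpha=2m$. Apply (G) to a standard Gaussian input on $V_\alpha$. The outputs on $J$ depend only on the coins and on the state at the end of $I$. By Lemma B.1, these leave at least $0.6m$ of the input variance unexplained. Hence $0.6m\,\sigma_{2m}(\mathsf T_\alpha)^2\le2m\varepsilon^2$, which proves (4).

**Step 2: dualize.** Put $R=9\varepsilon mK^2/\eta^2$ and
$$\mathcal K=\{\mathsf Q\text{ causal}:\ \|\mathsf Q_\alpha P_\alpha\|_*\le R\text{ for all }\alpha\}.$$
Every corner of a matrix in $\mathcal K$ is $(2mK,KR)$-compressible. For part 1, it suffices to show that $\mathsf T$ is within $(1+\eta)\varepsilon$ of the closed convex set $\mathcal K$.

By duality, that distance equals $\langle\mathsf T,Y\rangle-\sup_{\mathsf Q\in\mathcal K}\langle\mathsf Q,Y\rangle$ for some $Y$ with $\|Y\|_*\le1$. Since the supremum is finite, the equal-time blocks of $Y$ vanish and $Y_\alpha=Y_\alpha P_\alpha$. The supremum then equals $R\delta$, where $\delta=\sum_\alpha\|Y_\alpha\|$. We must show that
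$$\langle\mathsf T,Y\rangle\le(1+\eta)\varepsilon+R\delta. \tag{5}$$

**Step 3: build the hard input.** Take a singular value decomposition $Y=\sum_k s_kb_ka_k^\top$ and independent standard Gaussians $\xi_k$. Set
$$u^0=\sum_k\sqrt{s_k}\,\xi_ka_k,\qquad v=\sum_k\sqrt{s_k}\,\xi_kb_k .$$
Then $\mathbb E[v\,u^{0\top}]=Y$, and both vectors have mean square norm at most $1$.

Write $Y_\alpha=U_\alpha|Y_\alpha|$ in polar form, and put $\rho=\eta/K$. For each $\alpha=(I,J)$, take a new independent standard Gaussian vector $\zeta_\alpha$ and define
$$u^\alpha=\rho^{1/2}|Y_\alpha|^{1/2}\zeta_\alpha\ \text{ on } I,\qquad w^\alpha=W_\alpha\zeta_\alpha\ \text{ on }J,\qquad W_\alpha=\rho^{-1/2}U_\alpha|Y_\alpha|^{1/2}.$$
Extend these vectors by zero. Put $u=u^0+\sum_\alpha u^\alpha$ and $w=\sum_\alpha w^\alpha$. Since $\sum_\alpha\|Y_\alpha\|_*\le K$,
$$\sum_\alpha\mathbb E\|u^\alpha\|^2\le\eta,\qquad \mathbb E\|u\|^2\le1+\eta .$$

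Let $\hat y$ be the output of the recurrence that (G) provides for $u$, and let $f=\hat y-\mathsf Tu$. Then $\mathbb E\|f\|^2\le(1+\eta)\varepsilon^2$. As $\mathbb E[vu^\top]=Y$,
$$\langle\mathsf T,Y\rangle=\mathbb E\langle\mathsf Tu,v\rangle\le(1+\eta/2)\varepsilon+\mathbb E\langle\hat y,v\rangle. \tag{6}$$

**Step 4: exchange the test vector.** By construction, $\mathbb E[wu^\top]$ is the strictly causal part of $Y$. The equal-time blocks of $Y$ vanish, so $v_t-w_t$ is uncorrelated with $u_1,\dots,u_t$. These variables are jointly Gaussian. Hence $v_t-w_t$ is independent of $u_1,\dots,u_t$ and the coins, and therefore of $\hat y_t$. This gives
$$\mathbb E\langle\hat y,v\rangle=\mathbb E\langle\hat y,w\rangle=\sum_{\alpha=(I,J)}\mathbb E\langle\hat y_J,W_\alpha\zeta_\alpha\rangle. \tag{7}$$

**Step 5: use the small state.** Fix $\alpha=(I,J)$. Let $\mathcal G$ be generated by the coins, the $\xi_k$, and all $\zeta_\beta$ with $\beta\ne\alpha$. Let $x$ be the state at the end of $I$, and put $\mu=\mathbb E[\zeta_\alpha\mid x,\mathcal G]$. Then $\mathbb E[\mu\mid\mathcal G]=0$. Lemma B.1, applied conditionally on $\mathcal G$, gives $\mathbb E\|\mu\|^2\le1.4m$.

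The inputs on $J$ do not involve $\zeta_\alpha$, so $\hat y_J$ is determined by $x$ and $\mathcal G$. Moreover, $(\mathsf Tu)_J-\mathsf T_\alpha u^\alpha$ is $\mathcal G$-measurable. Therefore
$$\mathbb E\langle\hat y_J,W_\alpha\zeta_\alpha\rangle=\mathbb E\langle\hat y_J,W_\alpha\mu\rangle=\mathbb E\langle\mathsf T_\alpha u^\alpha+f_J,\ W_\alpha\mu\rangle .$$

We have $\|W_\alpha\|^2=\|Y_\alpha\|/\rho$. Also $u^\alpha\in V_\alpha^\perp$, because $Y_\alpha=Y_\alpha P_\alpha$. By (4), and because each time lies in at most $K$ of the intervals $J$,
$$\sum_\alpha\mathbb E\|\mathsf T_\alpha u^\alpha\|^2\le4\varepsilon^2,\qquad \sum_\alpha\mathbb E\|f_J\|^2\le2K\varepsilon^2 .$$
Apply Cauchy–Schwarz to (7), and then the inequality $b\sqrt\delta\le R\delta+b^2/(4R)$:
$$\mathbb E\langle\hat y,v\rangle\le\Big(\frac{1.4m\delta}{\rho}\Big)^{1/2}(2+\sqrt2)\sqrt K\,\varepsilon\le R\delta+\frac{4.1\,\varepsilon^2mK^2}{\eta R}\le R\delta+\frac{\eta\varepsilon}2 .$$
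Together with (6), this proves (5) and hence part 1.

**Step 6: truncate.** Let $\mathsf Q\in\mathcal K$ be nearest to $\mathsf T$. In each $\mathsf Q_\alpha P_\alpha$, keep only the top $j=\lfloor RK/(\eta\varepsilon)\rfloor$ singular values. Each level changes by at most $\eta\varepsilon/K$ in operator norm, so the total error is at most $(1+2\eta)\varepsilon$. Every corner now has rank at most $K(2m+j)$. Lemma 2.1, with $\eta/2$ in place of $\eta$, gives part 2. ∎

### B.4 Proof of Theorem 3.3

Hypothesis (G) passes to shorter horizons, by padding inputs with zeros and ignoring the later outputs. We may therefore take $N=\lceil2L/\eta\rceil$.

Apply part 1 of Theorem 3.2 with $\eta/3$. Then apply Lemma 3.1 with tolerance $(1+\eta/3)\varepsilon$, $r=2mK$ and $R=81\varepsilon mK^3/\eta^2$. The order is at most $CmK^3/\eta^3$, and the error is at most $(1+\eta/2)(1+\eta/3)\varepsilon\le(1+\eta)\varepsilon$. ∎

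### B.5 Proof of Proposition 3.1

On the unit circle, $H-\overline H$ has the same positive Fourier coefficients as $H$. The classical bound on partial sums of the sine series therefore gives
$$\|\mathsf S(h)\|\le2\sup_\theta\Big|\sum_{k\le n}\frac{\sin k\theta}k\Big|\le\pi+2<6 .$$

We have $H\ge\ln n$ where $z^n=1$, and $H<0$ where $z^n=-1$. If $\|H-\hat H\|_\infty<\frac12\ln n$, then $\operatorname{Re}\hat H-\frac12\ln n$ changes sign at least $2n$ times around the circle. On the circle it agrees with a rational function of degree at most $2\deg\hat H$, so $\deg\hat H\ge n$.

Thus $d(2\varepsilon)\ge n$. Apply Theorems 3.1 and 3.3 with $\eta=1$. ∎

### B.6 Proof of Theorem 4.1

Let $[X]$ denote the largest absolute row or column sum of $X$. By the Schur test, it dominates every norm $\|X\|_{p\to p}$. Call an $M\times M$ matrix *$(\theta,s)$-split* if it equals $X_1+X_2$ with $\operatorname{rank}X_1\le\theta M$ and $[X_2]\le s$.

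The identity $XX'=X_1X'+X_2X_1'+X_2X_2'$ shows that in a product the parameters $\theta$ add and the parameters $s$ multiply. The same holds for Kronecker products, since $X\otimes X'=(X\otimes\mathsf I)(\mathsf I\otimes X')$. Adjoints, permutations of rows and columns, and direct sums preserve the parameters.

**Lemma B.2.** *For every $\beta>0$ there is $\delta>0$ with the following property. For every unitary $k\times k$ matrix $U$ with $k\ge2$, and every $n\ge1$, the power $U^{\otimes n}$ is $\big(12k\,e^{-\delta^2n/(3k)},\ k^{\beta n}\big)$-split.*

*Proof.* Call a matrix *elementary* if its diagonal entries have modulus one, and its other nonzero entries have modulus at most one and lie in a single row or a single column.

By Householder elimination, $U$ is a product of a diagonal unitary and at most $k$ reflections $\mathsf I-2ww^*/\|w\|^2$. Scale $w$ so that an entry of largest modulus is $w_i=1$, and put $B=\mathsf I+(w-e_i)e_i^\top$. Both $B$ and $B^{-1}=\mathsf I-(w-e_i)e_i^\top$ are elementary. So is
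$$B^{-1}\Big(\mathsf I-\frac{2ww^*}{\|w\|^2}\Big)B=\mathsf I-\frac{2e_iw^*B}{\|w\|^2},$$
because its $(i,i)$ entry is $-1$ and $2|w_j|\le\|w\|^2$ for $j\ne i$. Thus $U$ is a product of a diagonal unitary and at most $3k$ elementary matrices.

Let $X$ be elementary with distinguished index $i$. Index the rows and columns of $X^{\otimes n}$ by words of length $n$. All its entries have modulus at most one. At a nonzero entry, the Hamming distance between the two words equals the absolute difference of their counts of the letter $i$.

Put into the low-rank part every row and column whose count of $i$ differs from $n/k$ by more than $\delta n/k$. For $\delta\le1$, Chernoff's bound shows that this part has rank at most $4e^{-\delta^2n/(3k)}k^n$. The remaining nonzero entries join words at distance at most $t=2\delta n/k$. Their row and column sums are at most
$$\sum_{j\le t}\binom njk^j\le\Big(\frac{enk}t\Big)^t=\Big(\frac{ek^2}{2\delta}\Big)^{2\delta n/k}.$$
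Multiplying the $3k$ factors gives $s\le(ek^2/(2\delta))^{6\delta n}$. For small $\delta$, this is at most $k^{\beta n}$ for all $k\ge2$. ∎

Now fix $\beta=\gamma/5$, normalize $\|H\|_\infty=1$, and put $x=(\ln L)^{1.05}$.

**Choosing a modulus.** Start with the primes $\ell$ given by (A3). If a prime power larger than $x^{0.3}$ divides $\ell-1$, its exponent is at least two, so a square larger than $x^{0.2}$ divides $\ell-1$. Only $O(x^{0.9})$ integers up to $x$ have such a divisor. Discard these primes, and also those below $x^{0.9}$.

For large $L$, the product of the remaining primes exceeds $2L$. We can therefore choose distinct primes $\ell_1,\dots,\ell_\nu$ among them whose product $M$ lies in $[2L,2Lx]$. Note that $\nu=o(\ln L)$.

**Splitting the Fourier matrix.** Let $F_k$ be the unitary Fourier matrix of $\mathbb Z_k$. Up to permutations, $F_M=\bigotimes_iF_{\ell_i}$.

Following Rader [20], express $F_\ell$ in the orthonormal basis formed by the indicator of $0$ and the normalized multiplicative characters. By the Gauss sum identity, $F_\ell$ sends each nontrivial character to a unimodular multiple of its conjugate. It also preserves the span of the other two basis vectors. Hence $F_\ell=Z_\ell^*\Pi_\ell Z_\ell$, where $[\Pi_\ell]\le\sqrt2$ and, up to permutations, $Z_\ell=1\oplus F_{\ell-1}$.

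The matrix $\Pi=\bigotimes_i\Pi_{\ell_i}$ satisfies $[\Pi]\le2^{\nu/2}=L^{o(1)}$. The matrix $Z=\bigotimes_iZ_{\ell_i}$ is, up to permutations, a direct sum of matrices $\bigotimes_kF_k^{\otimes n_k}$, where $k$ ranges over prime powers at most $x^{0.3}$.

Within one summand, the factors with $n_k<x^{0.6}$ together form a unitary of dimension at most $\exp(x^{0.9}\ln x)=L^{o(1)}$. That unitary is $(0,L^{o(1)})$-split. Applying Lemma B.2 to the other factors shows that $Z$ is $(\theta,L^{\beta+o(1)})$-split, with
$$\theta=12x^{0.6}\exp(-\delta^2x^{0.3}/3).$$

The $M\times M$ circulant with first column $h$, padded with zeros, equals $F_M^*\Lambda F_M$ with $\Lambda$ diagonal and $[\Lambda]\le1$. This product contains four copies of $Z$ or $Z^*$. The circulant is therefore $(4\theta,L^{4\beta+o(1)})$-split. Taking real parts gives a real splitting with $8\theta$ in place of $4\theta$.

**Building the recurrence.** The nonzero entries of a dyadic block $\mathsf T_\alpha$ lie in the first $L$ rows of $J$ and the last $L$ columns of $I$. The lags there are less than $2L\le M$, so this submatrix is also a submatrix of the circulant. Replace it by the corresponding submatrix of the low-rank summand, and keep the diagonal of $\mathsf T$.

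Since $K=O(\ln L)$, the resulting causal matrix $\mathsf Q$ satisfies
$$[\mathsf T-\mathsf Q]\le KL^{4\beta+o(1)}\le L^\gamma .$$
Its corners have rank at most $8K\theta M$. As $x^{0.3}=(\ln L)^{0.315}$, this is at most $L\exp(-(\ln L)^{0.3})$ for large $L$. Lemma 2.1 supplies the recurrence. ∎

### B.7 Proof of Proposition 4.1

Part 1 follows from (A5) and Theorem 4.1, with $0<\gamma<1/q-1/2$.

For part 2, the $p\to p$ norm of a matrix dominates the $\ell_p$ norm of its first column and the $\ell_{p'}$ norm of its last row. An SSM with error at most $L^{1/q}/10$ therefore satisfies
$$\sum_{t<L}|h_t-\hat h_t|^q\le L/10 .$$
So the sign of $\hat h_t$ differs from $h_t$ in at most $L/10$ positions.

For an SSM of order $n$, the values $\hat h_0,\dots,\hat h_{L-1}$ are polynomials of degree at most $L$ in the $2n+1$ coefficients of the transfer function, with the constant term of the denominator normalized to one. If $n\le cL/\ln L$ with $c$ small, (A4) gives at most $(CL^2)^{2n+1}\le2^{L/2}$ sign patterns.

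Each pattern is within Hamming distance $L/10$ of at most $2^{0.47L}$ sign filters. Hence at most a fraction $2^{-0.03L}$ of all sign filters violate part 2. ∎
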